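\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{G-BELM: Bidirectionally Stable Multi-step Samplers of Optimal Order
for Exact Inversion in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact inversion sampler lets a diffusion model pass from noise to data and back
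without reconstruction error. The Bidirectional Explicit Linear Multi-step (BELM)
samplers of Wang et al.\ do so with one network evaluation per step. However, their
stability and convergence guarantee covers only a two-step formula of order two, in
the sampling direction, with monotone stepsizes.
In this paper, we determine the highest order that a stable BELM sampler can have.
For every $k\ge2$ and every grid with bounded ratios of adjacent stepsizes, we
construct a $k$-step BELM sampler that is zero-stable and converges with global
order $2k-2$, both for sampling and for inversion. The bound on the ratios may be
arbitrarily large. In comparison, a fixed explicit $k$-step formula that is zero-stable
has order at most $k$.
We prove a matching lower bound on uniform grids for all $k$, and on every
sufficiently long grid with bounded ratios for $k\ge3$. We also show that for $k\ge3$
the formula of minimal local truncation error is never stable in both directions.
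For $k=3$ we give a fourth-order sampler in closed form.
\end{abstract}

\section{Introduction}

A diffusion model (DM) \cite{ho,song-sde} generates data by transporting noise along
an ordinary differential equation whose vector field is a neural network. Editing and
interpolation of real data also need the opposite transport, from data to noise.
DDIM \cite{ddim} discretizes the two directions separately, and its two maps are not
inverse to each other.

EDICT \cite{edict} and BDIA \cite{bdia} removed this defect. Wang et al.\ \cite{belm}
placed both in the class of Bidirectional Explicit Linear Multi-step (BELM) samplers,
and selected from it the formula of minimal Local Truncation Error (LTE). Their main
result \cite[Propositions 4 and 5]{belm} is that the resulting two-step sampler,
O-BELM, has LTE $\cO(h^3)$ and is zero-stable and globally convergent. The stability
proof assumes strictly monotone stepsizes. They also derive $k$-step formulae with LTE
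$\cO(h^{2k-1})$ \cite[Appendices A.4 and A.5]{belm}, without a stability or
convergence result.

Higher orders have since been reached outside the BELM class. McCallum and Foster
\cite{mf} make any explicit Runge--Kutta method reversible, and Rex \cite{rex} adapts
their construction to DMs. These solvers attain any order $p$ and have a region of
linear stability, but they use at least $2p$ network evaluations per step. This cost
excluded their high-order versions from the comparison of Barancikova et al.\
\cite{bss}, who instead give up exact inversion in exchange for stability.

In this paper, we show that a $k$-step BELM sampler can converge with order $2k-2$
and be stable in both directions (Theorem~\ref{thm:main}). The grid is prescribed, and
it needs to be neither smooth nor monotone. We then show that this order cannot be
improved (Theorem~\ref{thm:lower}). LTE minimization does not lead to such a sampler
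when $k\ge3$ (Proposition~\ref{prop:unstable}). We therefore give up one order of
local accuracy, which frees one scalar \emph{gain} per step. The gains are chosen to
keep the recursion and its inverse bounded, and also to prevent the leading truncation
errors from accumulating. This recovers the lost order. We call the result
Gain-controlled BELM (G-BELM).

Several ingredients are classical. By Dahlquist's barrier \cite{dahlquist}, a
zero-stable explicit $k$-step method with fixed coefficients has order at most $k$.
Donelson and Hansen \cite{dh} overcame the corresponding barrier for implicit methods
by cycling through several formulae, for small $k$ on uniform grids. Gaining an order
through cancellation of truncation errors is known as quasi-consistency or error
inhibition \cite{skeel,albrecht,dg}. Steering a linear recursion by a time-varying
scalar gain is studied in control theory as memoryless output feedback
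\cite{aw,artstein}. Our new step is a reset property (Lemma~\ref{lem:reset}): a fixed
number of gains can cancel any accumulated propagator, including its truncation error
terms, up to a uniformly bounded factor. We know of no earlier construction of stable
explicit linear $k$-step methods of order $2k-2$ for general $k$, even on uniform
grids and without exact inversion.

\section{Preliminaries}

\subsection{The Diffusion ODE as an Initial Value Problem}

Let $(\alpha_t,\sigma_t)$ be a noise schedule for which
$\bar\sigma_t=\sigma_t/\alpha_t$ is strictly increasing on $[0,T]$, and let
$\boldsymbol\varepsilon_\theta$ be the noise predictor. We write $\vx$ for the state
divided by $\alpha_t$. We use the time $s=\bar\sigma_T-\bar\sigma_t$, so that indices
increase during sampling. The diffusion ODE becomes
\begin{equation}\label{eq:ode}
\vx'(s)=\vf(s,\vx(s)),\quad 0\le s\le S,\qquad
\vf(s,\vx)=-\boldsymbol\varepsilon_\theta(\alpha_t\vx,t)\in\R^d .
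\end{equation}
Throughout, $k\ge2$ is an integer, $|\cdot|$ is the Euclidean norm, and
\[
q=2k-2 .
\]
The following condition is implied by Assumptions 1 and 2 of \cite{belm}.

\begin{assumption}\label{as}
The field $\vf$ is $\Lambda$-Lipschitz in $\vx$, and the solution under consideration
is in $C^{q+1}[0,S]$. We write $M_j=\max_s|\vx^{(j)}(s)|$.
\end{assumption}

For a grid $0=s_0<\dots<s_N=S$ with $N\ge k$, put $h_n=s_{n+1}-s_n$ and
$h=\max_n h_n$. The grid is \emph{$\omega$-regular} if
$1/\omega\le h_{n+1}/h_n\le\omega$ for all $n$. This allows the largest and smallest
stepsizes to differ by a factor exponential in $N$.

\subsection{BELM Samplers}

A $k$-step BELM sampler \cite{belm} is a recursion with real coefficients
\begin{equation}\label{eq:belm}
\vx_{n+k}=\sum_{j=0}^{k-1}a_{n,j}\vx_{n+j}+h_n\sum_{j=1}^{k-1}b_{n,j}\vf_{n+j},
\qquad a_{n,0}\ne0,\quad 0\le n\le N-k,
\end{equation}
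where $\vf_j=\vf(s_j,\vx_j)$. Neither $\vf_n$ nor $\vf_{n+k}$ occurs, so
\eqref{eq:belm} can be solved explicitly for $\vx_n$ as well as for $\vx_{n+k}$. The
\emph{windows} $X_n=(\vx_n,\dots,\vx_{n+k-1})$, $0\le n\le N-k+1$, therefore determine
each other, at the cost of one new network evaluation per step. This is the exact
inversion property.

For a sequence $e$ and a function $y$ we write
\[
\cA_ne=e_{n+k}-\sum_{j=0}^{k-1}a_{n,j}e_{n+j},\qquad
\tau_n[y]=\cA_n\big(y(s_j)\big)_j-h_n\sum_{j=1}^{k-1}b_{n,j}\,y'(s_{n+j}).
\]
Thus $\tau_n[y]$ is the LTE. The sampler is \emph{exact} for $y$ if $\tau_n[y]=0$ for
all $n$.

\subsection{Stability in Both Directions}

When $\vf=0$, we have $X_{n+1}=R_nX_n$ for an invertible $k\times k$ companion matrix
$R_n$. Put $R_{n,n}=I$, and for $m>n$ put $R_{m,n}=R_{m-1}\cdots R_n$ and
$R_{n,m}=R_{m,n}^{-1}$. Windows carry the norm $\norm{X_n}=\max_{j<k}|\vx_{n+j}|$, and
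matrices carry the maximum row sum norm.

\begin{definition}
A sampler is \textbf{$K$-stable} if $\norm{R_{m,n}}\le K$ for all $m\ge n$. It is
\textbf{$K$-bistable} if this holds for all $m$ and $n$.
\end{definition}

Zero-stability of a family of samplers means $K$-stability with $K$ independent of the
grid. Bistability asks the same of the inversion. It matters because an editing
pipeline runs both directions, and the data are perturbed between the two runs.

\section{The Generic Gain-controlled BELM (G-BELM) Samplers}

We use divided differences, where a repeated node $s_j$ carries the value $\vx_j$ and
the slope $\vf_j$. Each window has two divided differences of order $q$ that omit the
slope at one of its ends:
\begin{align*}
D_n^-&=\vx[s_n,\ s_{n+1},s_{n+1},\ \dots,\ s_{n+k-1},s_{n+k-1}],\\
D_n^+&=\vx[s_n,s_n,\ \dots,\ s_{n+k-2},s_{n+k-2},\ s_{n+k-1}].
\end{align*}

\begin{definition}
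The \textbf{G-BELM} sampler with gains $c_n\in\R\setminus\{0\}$ is
\begin{equation}\label{eq:gbelm}
D_{n+1}^+=c_nD_n^-,\qquad 0\le n\le N-k .
\end{equation}
\end{definition}

Gains are always understood to be nonzero.

\begin{proposition}\label{prop:family}
For any gains, \eqref{eq:gbelm} is a $k$-step BELM sampler that is exact for
polynomials of degree less than $q$. For $c_n\equiv1$ it is the only formula of the
form \eqref{eq:belm} that is exact for all polynomials of degree at most $q$.
\end{proposition}

So $c_n\equiv1$ gives the LTE-minimizing formula of \cite{belm}, which is O-BELM when
$k=2$. All proofs are in Appendix~\ref{app:proofs}.

\section{The G-BELM Sampler of Optimal Order}

We first show why the gains cannot all be equal to one. We then state the main theorem
and its converse. Table~\ref{tab} compares the outcome with earlier samplers.

\begin{table}[t]
\centering\small
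\caption{Theoretical properties of exact inversion samplers. The last column counts
the states from which the trajectory can be reconstructed.}\label{tab}
\begin{tabular}{lccc}
\toprule
& order & evaluations per step & states\\
\midrule
O-BELM \cite{belm} & $2$ & $1$ & $2$\\
Zero-stable fixed $k$-step BELM formula \cite{dahlquist} & at most $k$ & $1$ & $k$\\
McCallum--Foster \cite{mf}, Rex \cite{rex} & any $p$ & at least $2p$ & $2$\\
\textbf{G-BELM (Theorem~\ref{thm:main})} & $2k-2$, optimal & $1$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Analysis of LTE Minimization}

\begin{proposition}\label{prop:unstable}
Let $k\ge3$ and take any grid. If the sampler with $c_n\equiv1$ is $K$-bistable, then
\[
K^2\ge\frac{N-k+2}{2\pi\sqrt k\,(k-2)} .
\]
\end{proposition}

Hence no choice of timesteps keeps this formula bistable as $N\to\infty$.

\begin{remark}
For $k=2$, $c_n\equiv1$ and $\vf=0$, equation \eqref{eq:gbelm} gives
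$\vx_{n+1}-\vx_n=(-1)^n(h_n/h_0)^2(\vx_1-\vx_0)$. If the stepsizes alternate between
$h_0$ and $\omega h_0$, then $\vx_{2m}-\vx_0=m(1-\omega^2)(\vx_1-\vx_0)$. So O-BELM is
not zero-stable on the class of $\omega$-regular grids for any $\omega>1$, and the next
theorem goes beyond \cite{belm} already for $k=2$.
\end{remark}

\subsection{Optimal Order via Gain Control}

\begin{theorem}\label{thm:main}
For all $k\ge2$ and $\omega\ge1$ there are constants $K,C$ and a finite set
$F\subset\R\setminus\{0\}$, depending only on $k$ and $\omega$, with the following
property. Every $\omega$-regular grid admits gains $c_n\in F$, determined by the grid
alone, such that the G-BELM sampler satisfies:
\begin{enumerate}
\item[(a)] It is $K$-bistable, and $|a_{n,j}|$, $|b_{n,j}|$ and $1/|a_{n,0}|$ are at
most $K$.
\item[(b)] Under Assumption~\ref{as}, the windows $X_n$ and $Z_n$ of any two sequences
obeying \eqref{eq:belm} satisfy
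\[
\norm{X_n-Z_n}\le Ce^{C\Lambda S}\norm{X_m-Z_m}\qquad\text{for all }m,n.
\]
\item[(c)] Under Assumption~\ref{as}, any sequence obeying \eqref{eq:belm} satisfies,
for every $0\le m\le N-k+1$,
\[
\max_{0\le n\le N}|\vx_n-\vx(s_n)|\le Ce^{C\Lambda S}
\Big(\max_{0\le j<k}|\vx_{m+j}-\vx(s_{m+j})|+(M_q+SM_{q+1})\,h^{2k-2}\Big).
\]
\end{enumerate}
\end{theorem}

In (c), the choice $m=0$ describes sampling and $m=N-k+1$ describes inversion. The
constants do not depend on the dimension, and $h$ is not required to be small. For
smooth $\vf$, a starting window with error $\cO(h^q)$ is obtained from a single state
by $k-1$ steps of an explicit Runge--Kutta method of order $q-1$. The whole run then
costs $N+\cO_k(1)$ evaluations.

\subsection{Further Theoretical Analysis of G-BELM}

The order in Theorem~\ref{thm:main} is optimal among all BELM samplers, however their
coefficients depend on $n$ and on the grid.

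\begin{theorem}\label{thm:lower}
Given $k,\omega,K$, there are $N_0$ and $\kappa>0$ with the following property.
Consider a $k$-step BELM sampler on a grid with $N\ge N_0$, and suppose that either
\begin{enumerate}
\item[(a)] $k\ge3$, the grid is $\omega$-regular and the sampler is $K$-bistable; or
\item[(b)] $k\ge2$, the grid is uniform and the sampler is $K$-stable.
\end{enumerate}
Then for one of the functions $y(s)=(s/S)^i$, $0\le i\le2k-1$, the sampler applied to
the scalar equation $x'=y'(s)$ with the exact starting values
$y(s_0),\dots,y(s_{k-1})$ has
\[
\max_n|x_n-y(s_n)|\ge\kappa\,(h/S)^{2k-2}.
\]
\end{theorem}

We finally consider linear stability. On the test equation $x'=\lambda x$, one step of
\eqref{eq:belm} has determinant $\det R_n$, whatever $\lambda$ is. So a bistable
sampler cannot make all solutions decay. The solvers of \cite{mf,rex} obtain their
stability region from a damping parameter, at the price of amplification during
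inversion. The same exchange is available here, with no loss of order.

\begin{proposition}\label{prop:damped}
Given $k,\omega$, there are $K,C,\kappa>0$ such that for every $\zeta\in[\frac12,1)$
and every $\omega$-regular grid, the gains can be chosen so that
\[
\norm{R_{m,n}}\le K\max(1,\zeta^{m-n})\qquad\text{for all }m,n,
\]
and Theorem~\ref{thm:main}(b) and (c) hold with $m=0$. On an infinite uniform grid,
all solutions of this sampler for $x'=\lambda x$ tend to zero whenever
$\lambda\in\mathbb C$ satisfies $|h\lambda+\rho|<\rho$, where $\rho=\kappa(1-\zeta)$.
\end{proposition}

\section{An Explicit Fourth-order Sampler}

For $k=3$ and smoothly varying stepsizes, two gains suffice.

\begin{proposition}\label{prop:explicit}
Let $k=3$, and let $c_n=-4/3$ for even $n$ and $c_n=-3/4$ for odd $n$. On every grid
with $\sum_n|\log(h_{n+1}/h_n)|\le\Omega$, conclusions (a)--(c) of
Theorem~\ref{thm:main} hold with constants that depend only on $\Omega$.
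\end{proposition}

This covers all schedules $s_n=\varphi(n/N)$ with $\varphi\in C^2[0,1]$ and
$\varphi'>0$. On a uniform grid the sampler is
\begin{equation}\label{eq:explicit}
\begin{aligned}
3\vx_{n+3}-8\vx_{n+2}+\vx_{n+1}+4\vx_n&=h\,(4\vf_{n+2}-10\vf_{n+1}), &&n\text{ even},\\
4\vx_{n+3}+\vx_{n+2}-8\vx_{n+1}+3\vx_n&=h\,(10\vf_{n+2}-4\vf_{n+1}), &&n\text{ odd}.
\end{aligned}
\end{equation}
Each formula alone has order three and is unstable. Used in turn, they converge with
order four in both directions.

\section{Conclusions}

The highest global order of a stable $k$-step BELM sampler is $2k-2$. It is attained on
every grid with bounded stepsize ratios, for sampling and inversion at once, with one
network evaluation per step. For $k\ge3$ it is attained by controlling how the local
errors propagate, and a bistable sampler cannot minimize each of them.
Appendix~\ref{app:discussion} discusses cost and limitations.

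\begin{thebibliography}{99}\small
\bibitem{aw} D.~Aeyels and J.~L. Willems. Pole assignment for linear time-invariant
systems by periodic memoryless output feedback. \emph{Automatica}, 28:1159--1168, 1992.
\bibitem{albrecht} P.~Albrecht. On the order of composite multistep methods for
ordinary differential equations. \emph{Numer. Math.}, 29, 1978.
\bibitem{artstein} Z.~Artstein and G.~Weiss. State nullification by memoryless output
feedback. \emph{Math. Control Signals Systems}, 17, 2005.
\bibitem{bss} B.~Barancikova, D.~Shmelev, and C.~Salvi. Stable and near-reversible
diffusion ODE solvers for image editing. arXiv:2605.16399, 2026.
\bibitem{rex} Z.~W. Blasingame and C.~Liu. Rex: A family of reversible exponential
(stochastic) Runge--Kutta solvers. In \emph{ICML}, 2026. arXiv:2502.08834.
\bibitem{dahlquist} G.~Dahlquist. Convergence and stability in the numerical
integration of ordinary differential equations. \emph{Math. Scand.}, 4:33--53, 1956.
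\bibitem{dg} A.~Ditkowski and S.~Gottlieb. Error inhibiting block one-step schemes for
ordinary differential equations. arXiv:1701.08568, 2017.
\bibitem{dh} J.~Donelson and E.~Hansen. Cyclic composite multistep predictor-corrector
methods. \emph{SIAM J. Numer. Anal.}, 8:137--157, 1971.
\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models.
In \emph{NeurIPS}, 2020.
\bibitem{mf} S.~McCallum and J.~Foster. Efficient, accurate and stable gradients for
neural ODEs. arXiv:2410.11648, 2024.
\bibitem{skeel} R.~D. Skeel. Analysis of fixed-stepsize methods. \emph{SIAM J. Numer.
Anal.}, 13:664--685, 1976.
\bibitem{ddim} J.~Song, C.~Meng, and S.~Ermon. Denoising diffusion implicit models. In
\emph{ICLR}, 2021.
\bibitem{song-sde} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and
B.~Poole. Score-based generative modeling through stochastic differential equations.
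In \emph{ICLR}, 2021.
\bibitem{edict} B.~Wallace, A.~Gokul, and N.~Naik. EDICT: Exact diffusion inversion
via coupled transformations. In \emph{CVPR}, 2023.
\bibitem{belm} F.~Wang, H.~Yin, Y.~Dong, H.~Zhu, C.~Zhang, H.~Zhao, H.~Qian, and C.~Li.
BELM: Bidirectional explicit linear multi-step sampler for exact inversion in diffusion
models. arXiv:2410.07273, 2024.
\bibitem{bdia} G.~Zhang, J.~P. Lewis, and W.~B. Kleijn. Exact diffusion inversion via
bidirectional integration approximation. In \emph{ECCV}, 2024.
\end{thebibliography}

\appendix

\section{Formulations}

\subsection{The Error Recursion}

Let $(e_j)$ be a real sequence and let $w\in\R$. Consider the data with values
$ws_j^q+e_j$ and slopes $wqs_j^{q-1}$. They describe a numerical solution of
$x'=wqs^{q-1}$ with errors $e_j$. Put
\[
V_n=(e_n,\dots,e_{n+k-1},w)\in\R^{k+1}.
\]
Let $u_0,\dots,u_k$ be the standard basis of $\R^{k+1}$, let $\chi$ be the last
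coordinate functional, and let $\one=u_0+\dots+u_{k-1}$. We identify $\ker\chi$ with
$\R^k$ and write linear functionals as row vectors.

For these data, $D_n^-=\ell_n(V_n)$ and $D_n^+=r_n(V_n)$ with linear functionals
$\ell_n,r_n$. Each equals $w$ plus the corresponding divided difference of the values
$e_j$ with zero slopes. The sampler \eqref{eq:gbelm} reads
\begin{equation}\label{eq:rec}
r_{n+1}(V_{n+1})=c_n\,\ell_n(V_n).
\end{equation}

\begin{lemma}\label{lem:rigid}
(i) Both $\ell_n$ and $r_n$ vanish at $\one$, and both are nonzero at $u_0$ and at
$u_{k-1}$.

(ii) Let $m\ge k$. If $\ell_j(V_j)=r_{j+1}(V_{j+1})=0$ for $n\le j<n+m$, then $w=0$ and
$e_n=\dots=e_{n+m+k-1}$.
\end{lemma}

\begin{proof}
(i) Divided differences of positive order annihilate constants. A divided difference
of a polynomial $P$ on nodes $z_i$ is the sum of the residues of
$P(z)/\prod_i(z-z_i)$. So the value at a simple node has a nonzero coefficient. At a
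double node $s$, write the denominator as $(z-s)^2U(z)$. The coefficient of $P(s)$ is
$-U'(s)/U(s)^2$. If $s$ is the first or last node, then
$U'(s)/U(s)=\sum_{z_i\ne s}(s-z_i)^{-1}\ne0$, since all terms have the same sign.

(ii) The $2m$ given quantities are all the consecutive divided differences of order $q$
on the list $s_n,\dots,s_{n+m+k-1}$ with its interior nodes doubled. By Newton's
formula, the data on this list are interpolated by a polynomial $P$ of degree less than
$q$. The polynomial $P'(s)-wqs^{q-1}$ has degree less than $q$ and vanishes at the
$m+k-2\ge q$ interior nodes, so it is zero. As $\deg P'\le q-2$, we get $w=0$ and
$P'=0$.
\end{proof}

\subsection{The Transfer Matrices}

By Lemma~\ref{lem:rigid}(i), equation \eqref{eq:rec} can be solved for $e_{n+k}$ and
for $e_n$. So $V_{n+1}=T_n(c_n)V_n$ with an invertible matrix $T_n(c_n)$. It belongs to
the group
\[
G=\{g\in GL_{k+1}(\R):\ g\one=\one,\ \chi g=\chi\}.
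\]
We write $\Phi_{m,n}=T_{m-1}(c_{m-1})\cdots T_n(c_n)$ and $\Phi_{n,n}=I$. The upper left
$k\times k$ block of $\Phi_{m,n}$ is $R_{m,n}$. Its last column records the error
accumulated on the solution $s^q$. The gain acts through a rank-one factor:
\begin{equation}\label{eq:rankone}
T_n(c)=T_n(1)\Big(I+(c-1)\frac{u_0\ell_n}{\ell_n(u_0)}\Big).
\end{equation}
Indeed, the factor in parentheses changes only the entry $e_n$ of $V_n$, and it
multiplies $\ell_n(V_n)$ by $c$.

Let $\Gamma$ be the set of infinite $\omega$-regular grids $(s_j)_{j\ge0}$ with $s_0=0$
and $s_1=1$. The stepsize ratios identify $\Gamma$ with the compact space
$[1/\omega,\omega]^{\mathbb N}$. For fixed $n$, the objects $\ell_n$, $r_n$ and
$T_n(c)$ depend continuously on the grid and on $c\ne0$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:family}}

Equation \eqref{eq:gbelm} involves only $\vx_n,\dots,\vx_{n+k}$ and
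$\vf_{n+1},\dots,\vf_{n+k-1}$. By Lemma~\ref{lem:rigid}(i), the coefficients of $\vx_n$
and $\vx_{n+k}$ are nonzero, so it has the form \eqref{eq:belm}. For a polynomial of
degree at most $q$, both $D_{n+1}^+$ and $D_n^-$ equal the coefficient of $s^q$. This
gives the exactness claims. The conditions $\tau_n[s^i]=0$, $0\le i\le q$, form a square
linear system for the $2k-1$ numbers $a_{n,j}$ and $h_nb_{n,j}$. Its matrix is the
confluent Vandermonde matrix of the nodes of $D_n^-$, which is invertible. This gives
uniqueness.\qed

\medskip
Equation \eqref{eq:gbelm} is invariant under increasing affine changes of $s$. Hence
$a_{n,j}$ and $b_{n,j}$ are smooth functions of $c_n$ and of the ratios of
$h_n,\dots,h_{n+k-1}$. We use this below.

\subsection{Proof of Proposition~\ref{prop:unstable}}

Let $e_0,\dots,e_N$ satisfy $\cA_ne=0$ for all $n$, and put $d_n=e_{n+1}-e_n$. Suppose
that no $d_n$ vanishes, and let $\nu$ be the number of indices $n$ with
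$d_nd_{n+1}>0$. We claim that
\begin{equation}\label{eq:signs}
\nu\le k-2 .
\end{equation}
Form the table of divided differences on $s_0,s_0,s_1,s_1,\dots,s_N,s_N$, with values
$e_j$ and zero slopes. We count sign changes after deleting zeros. The entries of order
two are
\[
d_0/h_0^2,\ -d_0/h_0^2,\ d_1/h_1^2,\ -d_1/h_1^2,\ \dots,\ -d_{N-1}/h_{N-1}^2,
\]
and they have $N+\nu$ sign changes. Between two entries of opposite sign there is a
consecutive difference with the sign of the later entry. So raising the order by one
loses at most one sign change, and the entries of order $2k-1$ have at least
$N+\nu-(2k-3)$ sign changes. There are $2N-2k+3$ such entries. Each of the $N-k+1$
equations $D_{n+1}^+=D_n^-$ says that a different one of them vanishes. At most $N-k+2$
are nonzero, so there are at most $N-k+1$ sign changes. This proves \eqref{eq:signs}.

Now let the starting window be a standard Gaussian vector $\xi\in\R^k$. Then
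$d_n=\langle y_n,\xi\rangle$ for vectors $y_n$ with $0<|y_n|\le2K$, so \eqref{eq:signs}
holds almost surely. Fix $0\le n\le N-k+1$. The particular starting window $R_{0,n}u_0$
has Euclidean norm at most $\sqrt kK$. Because $k\ge3$, it gives $d_n=-1$ and
$d_{n+1}=0$. So $y_n$ has distance at least $1/(\sqrt kK)$ from the line $\R y_{n+1}$,
and the angle between $y_n$ and $-y_{n+1}$ is at least $1/(2\sqrt kK^2)$. The
probability that $d_nd_{n+1}>0$ equals this angle divided by $\pi$. Therefore
\[
k-2\ge\mathbb E\,\nu\ge\frac{N-k+2}{2\pi\sqrt k\,K^2},
\]
which is the assertion.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that bounded gains can steer one vector or one functional. A single very
small or very large gain then acts in a prescribed direction. A fixed number of such
moves cancels any element of $G$ up to a bounded factor, and repeating this along the
grid keeps the propagator bounded.

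\subsubsection{Steering a vector or a functional}

\begin{lemma}\label{lem:steer}
Fix $n\ge0$ and put $m=n+3k$. For every grid in $\Gamma$ the following hold.
\begin{enumerate}
\item[(a)] If $\chi(v)=0$ and $v\notin\R\one$, there are gains with $\Phi_{m,n}v=u_0$.
\item[(b)] If $\phi(\one)=0$ and $\phi\notin\R\chi$, there are gains with
$\ell_m\Phi_{m,n}=\phi$.
\end{enumerate}
If $v$ or $\phi$ ranges over a compact set of such vectors or functionals, the gains can
be taken from one compact subset of $\R\setminus\{0\}$ for all grids in $\Gamma$.
\end{lemma}

\begin{proof}
In each part we construct the gains at a given point (grid,\,$v$) or (grid,\,$\phi$),
and show that they extend continuously to a neighborhood. The last assertion then
follows from a finite covering. We use twice that finitely many affine functions on a
real affine space, none of them identically zero, are all nonzero at some point.

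\emph{(a)} Start from $V_n=v$ and use the gain $1$. By Lemma~\ref{lem:rigid}(ii), we
reach an index $j\le n+k-1$ with $\ell_j(V_j)\ne0$. Renumber so that this index is $0$
and the index $m$ becomes $J$. Then $J\ge2k+1$.

The values $e_0,\dots,e_{k-1}$ are now given and $w=0$. The target $V_J=u_0$ prescribes
$e_J,\dots,e_{J+k-1}$. Regard $e_k,\dots,e_{J-1}$ as free variables. For $0<j<J$, at
least one of $e_j$ and $e_{j+k-1}$ is free. By Lemma~\ref{lem:rigid}(i), $\ell_j(V_j)$
and $r_j(V_j)$ are then nonconstant affine functions of the free variables. Choose the
variables so that all of these are nonzero. We also have $\ell_0(V_0)\ne0$ and
$r_J(V_J)=r_J(u_0)\ne0$. The gains
\[
c_j=r_{j+1}(V_{j+1})/\ell_j(V_j),\qquad 0\le j<J,
\]
produce this sequence. At nearby points, keep the same number of initial steps and the
same free values. The same formula then gives continuous nonzero gains.

\emph{(b)} Let $i\le k-1$ be the least index with $\phi(u_i)\ne0$. Use the gain $1$ for
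$i$ steps, and put $\psi=\phi\,\Phi_{n+i,n}^{-1}$. All entries on which $\phi(V_n)$
depends are still present in $V_{n+i}$, so $\psi(u_0)=\phi(u_i)\ne0$. Also
$\psi(\one)=0$. Renumber so that $n+i$ becomes $0$ and $m$ becomes $J\ge2k+1$.

We look for numbers $\lambda_j,\mu_j$ such that
\begin{equation}\label{eq:dual}
\ell_J(V_J)-\psi(V_0)=\sum_{j=0}^{J-1}
\big(\lambda_j\,r_{j+1}(V_{j+1})-\mu_j\,\ell_j(V_j)\big)
\end{equation}
identically in $(e_0,\dots,e_{J+k-1},w)$. If they are all nonzero, take
$c_j=\mu_j/\lambda_j$. The right side then vanishes on every solution of
\eqref{eq:rec}, so $\ell_J\Phi_{J,0}=\psi$, as required.

By Lemma~\ref{lem:rigid}, the common kernel of the $2J$ functionals on the right is the
line through $(1,\dots,1,0)$. So they span the annihilator of this line, which contains
the left side. The solutions $(\lambda,\mu)$ of \eqref{eq:dual} thus form a nonempty
affine space. Comparing the coefficients of $e_0$ and of $e_{J+k-1}$ shows that
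$\mu_0\ne0$ and $\lambda_{J-1}\ne0$ for every solution. It remains to show that every
other coordinate is nonconstant on this space.

The $2k$ functionals of any $k$ consecutive steps involve $2k+1$ variables and have a
one-dimensional common kernel. So they are independent. For $0\le j\le J-k-1$, the
$2k+2$ functionals of steps $j,\dots,j+k$ involve $2k+2$ variables and have a nonzero
common kernel. So they satisfy a nontrivial relation. Denote its coefficients, signed
as in \eqref{eq:dual}, by $\lambda',\mu'$. By the independence just noted,
$(\lambda'_j,\mu'_j)\ne0$ and $(\lambda'_{j+k},\mu'_{j+k})\ne0$. The coefficients of
$e_j$ and $e_{j+2k}$ give $\mu'_j=\lambda'_{j+k}=0$. Those of $e_{j+1}$ and
$e_{j+2k-1}$ then give
\[
\lambda'_j\,r_{j+1}(u_0)=\mu'_{j+1}\,\ell_{j+1}(u_0),\qquad
\lambda'_{j+k-1}\,r_{j+k}(u_{k-1})=\mu'_{j+k}\,\ell_{j+k}(u_{k-1}).
\]
Hence $\lambda'_j$, $\lambda'_{j+k-1}$, $\mu'_{j+1}$ and $\mu'_{j+k}$ are all nonzero.
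Any multiple of this relation can be added to a solution of \eqref{eq:dual}. Letting
$j$ vary and using $J\ge2k+1$, we see that $\lambda_0,\dots,\lambda_{J-2}$ and
$\mu_1,\dots,\mu_{J-1}$ are all nonconstant. So some solution has no zero coordinate.

At nearby points keep $i$ fixed, so that $\psi$ varies continuously. The right side of
\eqref{eq:dual} is a linear map of $(\lambda,\mu)$ onto a fixed space, and this map
depends continuously on the grid. It therefore has a continuous right inverse, and the
chosen solution extends continuously to a neighborhood.
\end{proof}

\subsubsection{Resetting the propagator}

Call a set $\cS\subset G$ \emph{attainable} if for every $n\ge0$ and every compact
$\cK\subset G$ there are $n'\ge n$ and a compact $\cK'\subset G$ with this property:
for every grid in $\Gamma$, every $B\in\cK$ and every $g\in\cS$, some gains give
\[
\Phi_{n',n}B\,g^{-1}\in\cK' .
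\]
The set $\cS$ may be unbounded, and no bound on the gains is imposed here. Compact sets
are attainable, with $n'=n$. Subsets of attainable sets are attainable. So is the
product of two attainable sets: first reach $B'g_1$ with $B'\in\cK'$, and then apply
the definition to $(n',\cK')$ to reach $B''g_2g_1$.

\begin{lemma}\label{lem:dilate}
Let $\chi(p)=0$, $\phi(\one)=0$ and $\phi(p)=1$. The set of matrices
$H(t)=I+(t-1)p\phi$, $t\ne0$, is attainable.
\end{lemma}

\begin{proof}
We have $H(t)\in G$ and $H(t)^{-1}=H(1/t)$. Also $p\notin\R\one$ and
$\phi\notin\R\chi$. As $B$ ranges over $\cK$, the vectors $Bp$ and the functionals
$\phi B^{-1}$ form compact sets to which Lemma~\ref{lem:steer} applies. Put $m=n+3k$
and $n'=m+1$. We choose the first $3k$ gains by that lemma and set $W=\Phi_{m,n}B$.
Then $W$ and $T_m(1)W$ stay in compact subsets of $G$ that do not depend on $t$. The
last gain is $c_m=t$.

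If $|t|\le1$, arrange that $Wp=u_0$. The functional $\psi=\ell_mW/\ell_m(u_0)$ is
uniformly bounded and has $\psi(p)=1$. By \eqref{eq:rankone},
\[
T_m(t)WH(t)^{-1}=T_m(1)W\big(I+(t-1)p\psi\big)\big(I+(t^{-1}-1)p\phi\big)
=T_m(1)W\big(I+(t-1)p(\psi-\phi)\big).
\]
If $|t|>1$, arrange that $\ell_mW=\phi$. The vector $y=W^{-1}u_0/\ell_m(u_0)$ is
uniformly bounded and has $\phi(y)=1$. Now
\[
T_m(t)WH(t)^{-1}=T_m(1)W\big(I+(t-1)y\phi\big)\big(I+(t^{-1}-1)p\phi\big)
=T_m(1)W\big(I+(1-t^{-1})(y-p)\phi\big).
\]
In both cases the last factor is $I+Q\in G$ with $Q$ uniformly bounded and $Q^2=0$. Its
inverse $I-Q$ is uniformly bounded too. So the product stays in a compact subset of
$G$.
\end{proof}

\begin{lemma}[Reset]\label{lem:reset}
There are an integer $L\ge1$ and a compact set $\cK_0\subset G$, depending only on $k$
and $\omega$, such that for every grid in $\Gamma$ and every $g\in G$, some gains give
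$\Phi_{L,0}\,g\in\cK_0$.
\end{lemma}

\begin{proof}
We show that $G$ itself is attainable. Use the basis $(\one,u_1,\dots,u_k)$, indexed
from $0$ to $k$, with matrix units $E_{ij}$. In this basis, $G$ consists of the block
upper triangular matrices with diagonal blocks $1$, $A\in GL_{k-1}(\R)$ and $1$. Each
of them can be written as
\begin{equation}\label{eq:factor}
\operatorname{diag}(1,A,1)\ \prod_{i=1}^{k-1}(I+t_iE_{ik})\
\prod_{i=1}^{k-1}(I+t_i'E_{0i})\ (I+t''E_{0k}).
\end{equation}
By Lemma~\ref{lem:dilate}, each family $\Delta_i(t)=I+(t-1)E_{ii}$, $t\ne0$, with
$1\le i\le k-1$ is attainable. The orthogonal group is compact, so the singular value
decomposition shows that the matrices $\operatorname{diag}(1,A,1)$ form an attainable
set. For $t\ne0$,
\[
I+tE_{ik}=\Delta_i(t)(I+E_{ik})\Delta_i(1/t),\qquad
I+tE_{0i}=\Delta_i(1/t)(I+E_{0i})\Delta_i(t).
\]
Allowing $I$ as the middle factor includes the identity. So these two families, with
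$t\in\R$, are attainable. Finally,
\[
I+tE_{0k}=(I+tE_{01})(I+E_{1k})(I-tE_{01})(I-E_{1k}).
\]
Thus every factor in \eqref{eq:factor} ranges over an attainable set, and $G$ is
attainable. Apply the definition with $n=0$, $\cK=\{I\}$ and the element $g^{-1}$. The
resulting $L=n'$ is positive because $G$ is not compact.
\end{proof}

\subsubsection{Choice of the gains}

We include the damping parameter of Proposition~\ref{prop:damped}.
Theorem~\ref{thm:main} uses only $\zeta=1$. Let $\Theta\in G$ fix $\one$ and $u_k$ and
multiply $u_1,\dots,u_{k-1}$ by $\zeta$. Let $\Sigma_n=\operatorname{diag}(I_k,h_n^q)$.
These matrices commute, and conjugation by $\Sigma_n$ preserves $G$.

\begin{lemma}\label{lem:gains}
There are a finite set $F\subset\R\setminus\{0\}$ and a compact set $\cK_2\subset G$,
depending only on $k$ and $\omega$, such that for every infinite $\omega$-regular grid
and every $\zeta\in[\frac12,1]$, some gains in $F$ give
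\[
g_n:=\Sigma_n\Phi_{n,0}\Theta^{-n}\Sigma_n^{-1}\in\cK_2\qquad\text{for all }n\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\cU$ be an open subset of $G$ with compact closure that contains $\cK_0$ and $I$.
Let $\cK_1$ be the compact set of all matrices $Zg\Theta^{-L}Z^{-1}$ with
$g\in\overline\cU$, $\zeta\in[\frac12,1]$ and $Z=\operatorname{diag}(I_k,z)$,
$\omega^{-qL}\le z\le\omega^{qL}$. It contains $I$.

For each word $c\in(\R\setminus\{0\})^L$ of gains, the pairs (grid,\,$g$) with
$\Phi_{L,0}\,g\in\cU$ form an open set. By Lemma~\ref{lem:reset}, these sets cover the
compact space $\Gamma\times\cK_1$. So a finite list of words suffices. Let $F$ be the
set of their entries.

Now take the given grid. For each $n$, the rescaled grid
$\tilde s_j=(s_{n+j}-s_n)/h_n$ lies in $\Gamma$. Its functionals satisfy
$\tilde\ell_j\Sigma_n=h_n^q\ell_{n+j}$ and $\tilde r_j\Sigma_n=h_n^qr_{n+j}$. With the
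gains $c_n,c_{n+1},\dots$, its propagators are therefore
$\tilde\Phi_{j,0}=\Sigma_n\Phi_{n+j,n}\Sigma_n^{-1}$. Hence
\begin{equation}\label{eq:update}
g_{n+j}=Z\,\tilde\Phi_{j,0}\,g_n\,\Theta^{-j}Z^{-1},\qquad
Z=\operatorname{diag}\big(I_k,(h_{n+j}/h_n)^q\big).
\end{equation}
We have $g_0=I\in\cK_1$. Suppose that $n$ is a multiple of $L$ and $g_n\in\cK_1$. Let
$(c_n,\dots,c_{n+L-1})$ be the first word in the list with
$\tilde\Phi_{L,0}\,g_n\in\cU$. Then $g_{n+L}\in\cK_1$ by \eqref{eq:update}. This defines
all the gains. For $0<j<L$, each factor in \eqref{eq:update} and its inverse are bounded
in terms of $k$ and $\omega$. So all $g_n$ lie in one compact subset of $G$.
\end{proof}

Extend the grid of Theorem~\ref{thm:main} by repeating its last stepsize, and use these
gains. Let $\eta$ be the sequence of errors in \eqref{eq:rec} that starts from
$V_0=u_k$. In the standard basis,
\[
g_n=\begin{pmatrix}P_n&h_n^{-q}(\eta_n,\dots,\eta_{n+k-1})^{\mathsf T}\\0&1\end{pmatrix},
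\qquad P_n=R_{n,0}\Theta^{-n},
\]
where $\Theta$ also denotes its restriction to $\R^k$. The sequence $s_j^q+\eta_j$ obeys
the sampler for $x'=qs^{q-1}$. Thus, with $C=C(k,\omega)$,
\begin{equation}\label{eq:output}
R_{m,n}=P_m\Theta^{m-n}P_n^{-1},\qquad\norm{P_n^{\pm1}}\le C,\qquad
|\eta_n|\le Ch^q,\qquad\cA_n\eta+\tau_n[s^q]=0 .
\end{equation}
For $\zeta=1$ this gives bistability. The numbers $a_{n,j}$, $b_{n,j}$ and $1/a_{n,0}$
are bounded, since they are continuous functions of $c_n\in F$ and of stepsize ratios in
$[1/\omega,\omega]$. This proves (a). Parts (b) and (c) follow from \eqref{eq:output}
and the next lemma.

\subsubsection{The error estimate}

The correction of the exact solution used here is the usual device for quasi-consistent
methods \cite{skeel,albrecht}.

\begin{lemma}\label{lem:error}
Consider a $K$-bistable G-BELM sampler on an $\omega$-regular grid, with
$|b_{n,j}|\le K$. Suppose that a real sequence $\eta_0,\dots,\eta_N$ satisfies
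\[
\max_n|\eta_n|+\sum_n|\delta_n|\le Kh^q,\qquad\delta_n:=\cA_n\eta+\tau_n[s^q].
\]
Then Theorem~\ref{thm:main}(b) and (c) hold with $C=C(k,\omega,K)$. If the sampler is
only $K$-stable, they hold with $m=0$.
\end{lemma}

\begin{proof}
Let $(\vx_n)$ obey \eqref{eq:belm}. Let $(\vz_n)$ be any sequence, with defects
\[
\boldsymbol\beta_n=\cA_n\vz-h_n\sum_{j=1}^{k-1}b_{n,j}\vf(s_{n+j},\vz_{n+j}).
\]
The differences $Y_n=Z_n-X_n$ of the windows satisfy $Y_{n+1}=R_nY_n+\Xi_n$, where
\[
\norm{\Xi_n}\le|\boldsymbol\beta_n|+kK\Lambda h_n\min(\norm{Y_n},\norm{Y_{n+1}}).
\]
The minimum appears because the indices $n+1,\dots,n+k-1$ lie in both windows. We have
\[
Y_n=R_{n,m}Y_m+\sum_{j=m}^{n-1}R_{n,j+1}\Xi_j\quad(n>m),\qquad
Y_n=R_{n,m}Y_m-\sum_{j=n}^{m-1}R_{n,j+1}\Xi_j\quad(n<m).
\]
Bound $\Xi_j$ through $Y_j$ in the first case and through $Y_{j+1}$ in the second. The
discrete Gronwall inequality gives
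\begin{equation}\label{eq:gronwall}
\norm{Y_n}\le Ke^{kK^2\Lambda S}\Big(\norm{Y_m}+\sum_j|\boldsymbol\beta_j|\Big).
\end{equation}
For $m=0$ only $K$-stability has been used. Zero defects give (b).

For (c), put $\mathbf v_n=\vx^{(q)}(s_n)/q!$ and $\vz_n=\vx(s_n)+\eta_n\mathbf v_n$.
Note that $\sum_j|a_{n,j}|\le K$. Taylor expansion at $s_n$ and
Proposition~\ref{prop:family} give
\[
\tau_n[\vx]=\tau_n[s^q]\,\mathbf v_n+\cO(M_{q+1}h_n^{q+1}),\qquad
\cA_n(\eta_j\mathbf v_j)_j=(\cA_n\eta)\,\mathbf v_n+\cO(M_{q+1}h_nh^q).
\]
Replacing $\vx(s_j)$ by $\vz_j$ changes $\vf$ by $\cO(\Lambda M_qh^q)$. Therefore
\[
|\boldsymbol\beta_n|\le M_q|\delta_n|+Ch_nh^q(M_{q+1}+\Lambda M_q),\qquad
\sum_n|\boldsymbol\beta_n|\le C(1+\Lambda S)(M_q+SM_{q+1})h^q .
\]
Since $|\vz_n-\vx(s_n)|\le KM_qh^q$, inequality \eqref{eq:gronwall} proves (c).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

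\subsection{Proof of Theorem~\ref{thm:lower}}

Rescaling $s$ does not change $a_{n,j}$ or $b_{n,j}$, so let $S=1$. Let $e^{(i)}$ be the
sequence of errors for $y=s^i$. Suppose that $|e^{(i)}_n|\le\epsilon h^q$ for all $n$
and all $0\le i\le q+1$. We must bound $\epsilon$ from below. Since
$\cA_ne^{(i)}=-\tau_n[s^i]$, we have $|\tau_n[s^i]|\le(1+K)\epsilon h^q$. By the
binomial theorem and $h\le1$,
\begin{equation}\label{eq:near}
\Big|\tau_n\Big[\Big(\frac{s-s_*}{h}\Big)^i\Big]\Big|\le2^q(1+K)\epsilon
\qquad(0\le i\le q,\ s_*\in[0,1]).
\end{equation}

\paragraph{The case $k\ge3$.}
Fix $N_0\ge k$ with $N_0-k+2>2\pi\sqrt k(k-2)K^2$. If the theorem fails, there is a
sequence of grids with $N\ge N_0$, and of samplers on them, for which $\epsilon\to0$.
In each grid choose $N_0$ consecutive intervals that include a longest one. Let $s_*$ be
their left endpoint, and rescale them by $s\mapsto(s-s_*)/h$. The rescaled stepsizes lie
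in $[\omega^{-N_0},1]$. Along a subsequence they converge to those of a grid with $N_0$
intervals.

By \eqref{eq:near}, the coefficients of each step in this block solve the rescaled
Vandermonde system from the proof of Proposition~\ref{prop:family}, up to a residual
that tends to zero. The matrices of these systems converge to invertible matrices. So
the coefficients converge to those of the sampler with $c_n\equiv1$ on the limit grid.
Its matrices $R_n$ are invertible, so all the matrices $R_{m,n}$ of the block converge
as well.

In case (a), the limit sampler is therefore $K$-bistable. In case (b), it is $K$-stable
and the limit grid is uniform. The limit formula says that the divided difference on
$s_n,s_{n+1},s_{n+1},\dots,s_{n+k-1},s_{n+k-1},s_{n+k}$ vanishes. On a uniform grid and
for $\vf=0$, this condition is unchanged when the sequence is reversed. So the limit
sampler is again $K$-bistable. In both cases we contradict
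Proposition~\ref{prop:unstable}.

\paragraph{The case $k=2$.}
Here the grid is uniform and $h=1/N$. Inequality \eqref{eq:near} with $s_*=s_n$ gives
$(a_{n,0},a_{n,1},b_{n,1})=(1,0,2)+\cO(\epsilon)$, with constants that depend only on
$K$. Hence
\[
\tau_n[(s-s_n)^3]=2h^3+\cO(\epsilon h^3),\qquad
\cA_n(s_j)_j=\tau_n[s]+hb_{n,1}=2h+\cO(\epsilon h).
\]
Put $\gamma_j=\sum_{i=0}^3\binom3i(-s_j)^{3-i}e_j^{(i)}$, so that
$|\gamma_j|\le8\epsilon h^2$. For $n\le j\le n+2$, replacing $s_j$ by $s_n$ in this sum
changes it by $\cO(\epsilon h^3)$. Therefore
\[
\cA_n\gamma=-\tau_n[(s-s_n)^3]+\cO(\epsilon h^3)=-2h^3+\cO(\epsilon h^3).
\]
The sequence $z_j=\gamma_j+h^2s_j$ has $z_0=0$, $z_1=h^3$ and
$\cA_nz=\cO(\epsilon h^3)$. By $K$-stability, $|z_N|\le C(h+\epsilon)h^2$. But
$z_N\ge(1-8\epsilon)h^2$. Once $Ch\le\frac12$, this forces $\epsilon\ge1/(2C+16)$.\qed

\subsection{Proof of Proposition~\ref{prop:damped}}

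Use the gains of Lemma~\ref{lem:gains} for the given $\zeta$. The coefficients are
bounded as before. The bound on $R_{m,n}$ follows from \eqref{eq:output}, and
Lemma~\ref{lem:error} gives (b) and (c) with $m=0$.

On the uniform grid put $z=h\lambda$. One step for $x'=\lambda x$ has the matrix
$R_n+zB_n$, with $B_n$ uniformly bounded. Let
$v(z)=(1,e^z,\dots,e^{(k-1)z})^{\mathsf T}$, and let $Q_n$ be the matrix with columns
$v(z),P_nu_1,\dots,P_nu_{k-1}$. Since $v(0)=\one=P_n\one$, the matrices $Q_n^{\pm1}$ are
uniformly bounded for small $|z|$. The sampler is exact for polynomials of degree at
most one, and $R_nP_n=P_{n+1}\Theta$. Hence
\[
(R_n+zB_n)v(z)=e^zv(z)+\cO(|z|^2),\qquad
(R_n+zB_n)P_nu_i=\zeta P_{n+1}u_i+\cO(|z|)\quad(1\le i<k).
\]
The maximum column sum norm of $Q_{n+1}^{-1}(R_n+zB_n)Q_n$ is therefore at most
\[
\max\big(1+\operatorname{Re}z+C|z|^2,\ \zeta+C|z|\big),
\]
with $C$ independent of $n$ and $\zeta$. If $|z+\rho|<\rho$, then $|z|<2\rho$ and
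$\operatorname{Re}z<-|z|^2/(2\rho)$. For $\rho=\kappa(1-\zeta)$ with $\kappa$ small, the
maximum is thus less than $1$. So all solutions decay geometrically.\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}

On the grid with unit stepsize,
\[
4D_n^+=\vx_{n+2}+4\vx_{n+1}-5\vx_n-4\vf_{n+1}-2\vf_n,\qquad
4D_n^-=\vx_n+4\vx_{n+1}-5\vx_{n+2}+4\vf_{n+1}+2\vf_{n+2}.
\]
This gives \eqref{eq:explicit}. Let $\bar R_n$ be the companion matrices on this grid.
For $\vf=0$, the differences $d_n=x_{n+1}-x_n$ satisfy $3d_{n+2}=4d_n+5d_{n+1}$ for even
$n$ and $4d_{n+2}=3d_n-5d_{n+1}$ for odd $n$. So for even $n$,
\[
\begin{pmatrix}d_{n+2}\\d_{n+3}\end{pmatrix}
=\frac13\begin{pmatrix}4&5\\-5&-4\end{pmatrix}
\begin{pmatrix}d_n\\d_{n+1}\end{pmatrix}.
\]
The square of this matrix is $-I$. Hence $d_{n+4}=-d_n$ and $x_{n+8}=x_n$ for all $n$.
The matrices $\bar R_{m,n}$ thus take only finitely many values.

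The left side of either formula in \eqref{eq:explicit} minus its right side equals $28$
for $x=s^4$ and $h=1$. The left side equals $-28$ for the sequence $\frac72(-1)^j$, in
both cases. So this sequence has $\delta_n=0$.

Now take a grid as in the statement. It is $e^\Omega$-regular. The matrices $R_n^{\pm1}$
are smooth functions of two adjacent stepsize ratios, so
$\sum_n\norm{R_n^{\pm1}-\bar R_n^{\pm1}}\le C(\Omega)$. Variation of constants and the
discrete Gronwall inequality, in each direction, give $\norm{R_{m,n}}\le C(\Omega)$ for
all $m,n$. The coefficients are bounded by continuity. This proves (a).

Put $\eta_n=\frac72(-1)^nh_n^4$, with $h_N=h_{N-1}$. Since
$\tau_n[s^4]=\tau_n[(s-s_n)^4]$, the quotient $\delta_n/h_n^4$ is, for each parity of
$n$, a smooth function of three adjacent stepsize ratios. It vanishes when they all
equal one. Hence $\sum_n|\delta_n|\le C(\Omega)h^4$, and Lemma~\ref{lem:error} gives (b)
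and (c).\qed

\section{Discussions}\label{app:discussion}

\subsection{Time and Memory Complexity}

The gains are chosen once for each grid, by \eqref{eq:update} and a search through a
fixed finite list. This takes $\cO_{k,\omega}(N)$ arithmetic operations and no network
evaluation. A run keeps $k$ states and caches $k-1$ network outputs. The cached outputs
can be recomputed from the states, so the last window suffices for exact inversion.
Compared with Rex at the same order, G-BELM uses fewer evaluations per step and, after
the starting window, evaluates the network only at the prescribed timesteps. For
$k\ge3$ it stores more states.

\subsection{Limitations}

The set $F$ and the constants in Theorem~\ref{thm:main} come from compactness. We have
not estimated them, and they may grow quickly with $k$ and $\omega$. Gains in closed
form are given only in the setting of Proposition~\ref{prop:explicit}.
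Theorem~\ref{thm:lower} concerns the largest error over all grid points, as in the
definition of global convergence in \cite{belm}. It does not bound the error at the
final time alone. We report no experiments, and the theorems make no claim about image
quality at a small number of steps.

\end{document}
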